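\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\MAX}{\mathrm{MAX}}

\begin{document}

\title{Zero-Error Computation of MAX in Directed Networks with Relays: In the Worst Case, No Code Beats a Single Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When every node other than the aggregator is a sensor, parity, MAX and the other Fully-Multiplexible functions can all be computed at the rate set by the min-mincut of the network. We ask how much of this survives when some nodes are only relays. We consider zero-error computation over directed acyclic networks with unit-capacity links, and allow arbitrary nonlinear block codes. For every finite alphabet, every $h$ and every $\epsilon>0$, we construct a three-hop network in which each sensor has $h$ link-disjoint paths to the aggregator, yet no code computes MAX more than $1+\epsilon$ times as fast as a single aggregation tree. One tree is always available, so this determines the worst case exactly. A dichotomy follows for the Fully-Multiplexible functions that are defined by a commutative and associative operation. Sums in abelian groups attain the min-mincut on every network, while for all the other functions the worst-case rate is bounded independently of the min-mincut. Our networks are very large; for a fixed alphabet, a size exponential in $h$ is unavoidable.
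\end{abstract}

\section{Introduction}
\label{sec:intro}

A sensor network is usually deployed to report a function of its readings, such as the highest temperature in a region. Its \emph{refresh rate} is the number of times per slot that it can deliver this function to an aggregator \cite{GK}. One would like to read this rate off the connectivity of the network, as the max-flow min-cut theorem allows us to do for data.

Banerjee, Gupta and Shakkottai \cite{BGS} obtain such a result for the Fully-Multiplexible (FMux) functions, whose partial results are no larger than a single reading. Their two main examples are parity and MAX. The maximum refresh rate is the \emph{min-mincut}, the smallest cut between a sensor and the aggregator, divided by the size of a packet. The rate is achieved by packing spanning trees \cite{Edmonds}, which relies on every node other than the aggregator being a sensor. In a network that also has relays, tree packing can fall far below the min-mincut. For parity, network coding recovers the entire loss. This paper asks how much of the loss can be recovered for MAX and the other FMux functions.

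The earlier work closest to this question is the following.
\begin{itemize}
\item Network coding attains the min-mincut for multicast \cite{ACLY,KM}, and reversing a linear multicast code computes a sum over a finite field at the same rate \cite{RD,AFKZ}. The gain over trees is unbounded, for instance on combination networks \cite{NY}.

\item Appuswamy, Franceschetti, Karamchandani and Zeger \cite{AFKZ} formulate the zero-error model that we use. They show that bounded functions such as MAX attain a constant fraction of the min-mincut when there are no relays; see also \cite{KK} for networks without relays. With relays, their guarantee in terms of the min-mincut loses a factor logarithmic in the number of sensors. They also exhibit an unbounded gap to the cut-set bound, for a function whose range grows with the number of sensors. In \cite{AFKZ2} they show that, for MAX, codes that are linear over the source alphabet do no better than forwarding all the data.

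\item Huang et al.\ \cite{HTYG} and Guang et al.\ \cite{GYYL} give sharper cut-based upper bounds. Guang et al.\ also prove that no code of finite length computes the binary MAX at exactly the min-mincut of the reverse butterfly network, which leaves open whether that rate can be approached. Guang and Zhang \cite{GZ} show that the bound of \cite{GYYL} is not tight for the arithmetic sum.
\end{itemize}
These results do not rule out a scheme that computes MAX at a fixed fraction of the min-mincut on every network. We show that the min-mincut in fact guarantees nothing beyond the rate of one tree.

\subsection{Main Contributions}

Our results concern zero-error computation over directed acyclic networks whose links carry one bit per slot.
\begin{itemize}
\item We determine the worst-case refresh rate of MAX on $q$ values among networks of min-mincut $h$. For every $h$ it equals $1/\log q$, the rate of a single aggregation tree (Theorems \ref{thm:main} and \ref{thm:dich}). The converse holds for all nonlinear codes and all block lengths, on networks with three hops.

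\item We classify the FMux functions that are defined by a commutative and associative operation (Theorem \ref{thm:dich}). If the operation makes the alphabet a group, the min-mincut is always attained. Otherwise the worst-case rate is at most $1$, however large the min-mincut is.

\item We give a method for proving converses that does not count the messages crossing one cut. It builds two inputs that the aggregator confuses, by dealing with the aggregator's neighbours one class at a time. The main difficulty is that the network must be fixed before the block length is chosen.
\end{itemize}

Notation: Logarithms are to base $2$, and $[k]=\{1,\dots,k\}$. An $r$-subset is a subset with $r$ elements, and $\mathbf 1_S$ is the indicator vector of $S$. We write $\phi$ for the binary entropy function, and use the bound $\sum_{i\le\beta K}\binom Ki\le 2^{\phi(\beta)K}$ for $\beta\le 1/2$.

\section{System Model and Function Classes}
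\label{sec:model}

\noindent\textbf{Communication Graph:} A network $G$ is a finite directed acyclic graph, possibly with parallel links. It has an aggregator $a$ and a nonempty set of sensors, and its remaining nodes are relays. Every link carries one bit per slot. The min-mincut $\delta^*(G)$ is the smallest number of links whose removal separates some sensor from $a$. We assume that $\delta^*(G)\ge1$.

\noindent\textbf{Computation Model:} Readings lie in a finite set $\mathcal X$, with $|\mathcal X|\ge2$, which has a commutative and associative operation $\oplus$. In each round every sensor takes a reading, and the aggregator wants the $\oplus$-sum $f$ of these readings. We assume that every element of $\mathcal X$ is a sum of two elements, so that the range of $f$ is $\mathcal X$ for any number of sensors. This is the FMux property of \cite{BGS} for a fixed combining rule, and it is what we mean by an \emph{FMux function} below. Examples are parity, the maximum $\MAX_q$ on $\{0,\dots,q-1\}$, and the merging of lists of the $r$ largest values.

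\noindent\textbf{Coding Model:} A $(k,n)$ code handles $k$ rounds together. Each link carries $n$ bits, which may be any function of what its tail has sensed and received. The aggregator must output all $k$ values of $f$ correctly for every choice of the readings. The maximum refresh rate $\lambda^*(G,f)$ is the supremum of $k/n$ over all codes. This is the computing capacity of \cite{AFKZ}, with binary links.

Since $G$ is acyclic, any deterministic algorithm that communicates only over the links, and always delivers $k$ rounds within $n$ slots, yields a $(k,n)$ code. Upper bounds on $\lambda^*$ therefore apply to all such algorithms, however they queue, route and combine packets.

The quantity that we study is the rate that connectivity alone guarantees,
\[
\Lambda_f(h)=\inf\{\lambda^*(G,f):\delta^*(G)=h\}.
\]

\section{Worst-Case Refresh Rate and the Min-Mincut}
\label{sec:rate}

\subsection{The main theorem and a dichotomy}

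\begin{theorem}
\label{thm:main}
For all integers $q\ge2$ and $h\ge1$ and every $\epsilon>0$, there is a network $G$ with $\delta^*(G)=h$, in which every path from a sensor to the aggregator has three links, such that
\[
\lambda^*(G,\MAX_q)\le\frac{1+\epsilon}{\log q}.
\]
\end{theorem}

Before proving this, we derive its consequence for general FMux functions. A \emph{chain} in $\mathcal X$ is a list of distinct elements $e_1,\dots,e_\ell$ with $e_i\oplus e_j=e_{\max(i,j)}$ for all $i$ and $j$. The first part of the next theorem is the known result for finite fields \cite{RD,AFKZ}, with a routine extension to groups.

\begin{theorem}
\label{thm:dich}
Let $f$ be an FMux function on $\mathcal X$.
\begin{enumerate}
\item If $(\mathcal X,\oplus)$ is a group, then $\lambda^*(G,f)=\delta^*(G)/\log|\mathcal X|$ for every network $G$.
\item Otherwise the longest chain in $\mathcal X$ has length $\ell\ge2$, and for every $h\ge 1$,
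\[
\frac1{\log|\mathcal X|}\le\Lambda_f(h)\le\frac1{\log \ell}\le1 .
\]
In particular, $\Lambda_{\MAX_q}(h)=1/\log q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal X$ be a group and let $h=\delta^*(G)$. When the readings of all other sensors are fixed, the messages on a cut that separates one sensor from $a$ must determine that sensor's readings. Hence $2^{hn}\ge|\mathcal X|^k$.

For achievability, time sharing reduces us to $\mathcal X=\mathbb Z_{p^e}$ with $p$ prime. Consider scalar linear coding over $\mathbb F_{p^d}$, in which each sensor injects $h$ symbols and the aggregator forms $h$ linear combinations. The determinant of each sensor's $h\times h$ transfer matrix is a polynomial in the coding coefficients. It is nonzero, as routing on $h$ disjoint paths shows. For large $d$, one choice of coefficients therefore makes all these determinants nonzero \cite{KM}. View each coefficient as a $d\times d$ matrix over $\mathbb F_p$, and lift its entries to $\mathbb Z_{p^e}$. If sensor $i$ injects $u_i\in\mathbb Z_{p^e}^{hd}$, the aggregator obtains $\sum_iA_iu_i$. Each $A_i$ is invertible modulo $p$, and hence modulo $p^e$. Taking $u_i=A_i^{-1}x_i$, where $x_i$ is the vector of readings, gives a code with $k=hd$ and $n=\lceil d\log p^e\rceil$.

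For the second part, recall that every element of a finite semigroup has an idempotent multiple. Suppose that $\mathcal X$ has only one idempotent $e$. Any $x$ is a sum of arbitrarily many terms. In a long enough sum, some term repeats often enough to produce $e$, so $x=e\oplus y$ for some $y$. Then $e\oplus x=x$. As every element has a multiple equal to $e$, it follows that $\mathcal X$ is a group. So if $\mathcal X$ is not a group, it has idempotents $e\ne e'$, and one of them forms a chain of length two with $e\oplus e'$.

A single aggregation tree achieves the rate $1/\log|\mathcal X|$. When the readings are restricted to a longest chain, $f$ becomes $\MAX_\ell$, and Theorem \ref{thm:main} gives the upper bound.
\end{proof}

The bound of Theorem \ref{thm:main} also holds for the $r$th largest reading. Add $r-1$ sensors, each with $h$ private paths to $a$, and fix their readings at $q-1$.

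\medskip
\textit{Example 1 (Coding can help MAX):} On a network with $s$ sensors, the binary MAX can be read off the sum of the readings modulo $s+1$. Hence, as in \cite{AFKZ},
\begin{equation}
\label{eq:count}
\lambda^*(G,\MAX_2)\ge\delta^*(G)/\log(s+1).
\end{equation}
For $\MAX_q$ one does this for each of $q-1$ thresholds. Tree packing can be smaller than $\delta^*(G)$ by a factor of order $\sqrt s$ \cite{ZK,AC}, so on some networks coding computes MAX much faster than any packing of trees. Theorem \ref{thm:main} thus cannot follow from a general reduction of codes to trees. We also see that, for fixed $q$ and $\epsilon$, its networks must have exponentially many sensors in $h$.

\subsection{The network}

For $h=1$ a path proves Theorem \ref{thm:main}, so we fix $h\ge2$, $q\ge2$ and $\epsilon>0$. The network has parameters $m\ge h$ and $M_1,\dots,M_m$, which are chosen later. It has two kinds of relays, called \emph{gateways} and \emph{collectors}.
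\begin{itemize}
\item A \emph{cell}, or level-$0$ block, has $m$ gateways, with colours $1,\dots,m$. It has one sensor for each $h$-subset $T\subseteq[m]$, linked to the gateways whose colours lie in $T$. This is a reversed combination network \cite{NY}.
\item For $1\le j\le m$, a level-$j$ block consists of $M_j$ disjoint level-$(j-1)$ blocks, called its \emph{children}, and one new collector. This collector receives a link from every gateway of colour $j$ in the block.
\item The network $G$ consists of one level-$m$ block and the aggregator, which receives a link from every collector.
\end{itemize}
Every gateway and every collector has exactly one outgoing link. The $h$ paths that leave a sensor use different gateways and different collectors, so $\delta^*(G)=h$. An aggregation tree must use at least $m-h+1$ gateways of each cell, so packing trees gains at most a factor $m/(m-h+1)$ over one tree. Our task is to show that codes do essentially no better.

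Put $\sigma_0=1/(1+\epsilon)$. A \emph{short encoder} for a block assigns a message of at most $\sigma_0k\log q$ bits, of fixed length, to each gateway and collector. A gateway's message is any function of the readings of its sensors, and a collector's message is any function of the messages that it receives.

An \emph{input} $x$ to a block gives each of its sensors a vector in $\{0,\dots,q-1\}^k$. We write $Z_t(x)$ for the largest reading in round $t$, and say that $x$ is \emph{supported in} $\Omega\subseteq[k]$ if $Z_t(x)=0$ for all $t\notin\Omega$. Let $V_j(x)$ be the tuple of messages sent by the block's gateways of colour $j$, and let $C(x)$ be the tuple sent by all its collectors. Both depend only on the input to that block. The letter $v$ always denotes a value in $\{1,\dots,q-1\}$.

The proof has two stages. In Section \ref{sec:cell} we show that a cell has an input whose maxima, on a positive fraction of the rounds, are not revealed by any single gateway. The gateways together may still reveal them. In Section \ref{sec:coll} we show that the collectors cannot preserve this joint information.

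\subsection{Two combinatorial lemmas}

Both stages use the following notions. A \emph{marked family} on a set $A$ is a family $\mathcal F$ of $r$-subsets $S\subseteq A$, each with a marked part $N(S)\subseteq S$. Its \emph{density} is $|\mathcal F|/\binom{|A|}r$.
\begin{itemize}
\item $\mathcal F$ \emph{shatters} $X\subseteq A$ if for every $W\subseteq X$ some $S\in\mathcal F$ satisfies $S\cap X=W\subseteq N(S)$.
\item A set $H\subseteq A\setminus R$ is \emph{free over} $R$ if some $S\in\mathcal F$ satisfies $S\subseteq R\cup H$ and $H\subseteq N(S)$.
\end{itemize}

\begin{lemma}
\label{lem:shatter}
For $\gamma,\theta\in(0,1)$ there is $\beta=\beta(\gamma,\theta)\in(0,1)$ such that the following holds for every $\rho>0$ and all sufficiently large $K$. Let $\mathcal F$ be a marked family of $r$-subsets of a $K$-set, with $r\le(1-\theta)K$ and density at least $\rho$. If $|N(S)|\ge\gamma K$ for all $S\in\mathcal F$, then $\mathcal F$ shatters a set of size at least $\beta K$.
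\end{lemma}

\begin{lemma}
\label{lem:free}
Let $\beta,\theta\in(0,1)$ and $\kappa=(\beta\theta/16)^2$. Let $\mathcal F$ be a marked family of $r$-subsets of a $K$-set $A$, with $r\le(1-\theta)K$ and $|N(S)|\ge\beta r$ for all $S\in\mathcal F$. Call $R\in\mathcal F$ \emph{bad} if there is $B\subseteq A$ with $|B|\le\kappa K$ such that every $H$ free over $R$ has $|H\setminus B|<\kappa r/2$. Then at most $4\cdot2^{-\kappa r}\binom Kr$ sets are bad.
\end{lemma}

In our applications $S$ is a set of rounds on which an input may be nonzero, and $N(S)$ is the part of it that we control. Lemma \ref{lem:shatter} lets us switch controlled rounds on and off independently. Lemma \ref{lem:free} lets many inputs keep their uncontrolled rounds inside one common set $R$. The proofs are in Appendix A. The first uses the halving argument of Alon, Hanneke, Holzman and Moran \cite{AHHM} for partial concept classes. The second is a double count in the style of the spread lemmas of \cite{ALWZ,FKNP}.

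\section{Hiding Rounds from the Gateways}
\label{sec:cell}

If every gateway simply forwarded the maximum on a fixed set of rounds, we could choose a sensor whose gateways all miss many of the same rounds. In a general code a gateway may hash its inputs, or decide what to report after seeing them. The next lemma shows that this does not help.

\begin{lemma}
\label{lem:cell}
For every $\sigma\in(\sigma_0,1)$ there are $m$ and $\gamma>0$ such that the following holds for all large $k$. For every short encoder of a cell and every $\Omega\subseteq[k]$ with $|\Omega|\ge\sigma k$, there are a value $v$, a set $N\subseteq\Omega$ with $|N|\ge\gamma k$, and inputs $x,y_1,\dots,y_m$ supported in $\Omega$, such that
\[
V_j(y_j)=V_j(x)\quad\text{and}\quad Z_t(y_j)<v=Z_t(x)\qquad\text{for all }j\in[m],\ t\in N .
\]
\end{lemma}

\begin{proof}
Let $K=|\Omega|$. We first fix constants, none of which depends on $k$, $\Omega$ or the encoder. Let $\xi=(1-\sigma_0/\sigma)/3$, so that a gateway has at most $q^{(1-3\xi)K}$ messages. Choose $\mu\in(0,1/4)$ so small that a Hamming ball of radius $2\mu K$ in $\{0,\dots,q-1\}^K$ has at most $q^{\xi K/2}$ points. Put $\gamma_0=1/3$, and for $i=1,\dots,h$ put
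\[
\beta_i=\beta(\gamma_{i-1},1/2),\qquad \kappa_i=(\beta_i/32)^2,\qquad \gamma_i=\frac{\mu\kappa_i}{2q}.
\]
Then let
\[
\kappa=\min_i\kappa_i,\quad \omega=\frac14\Big(\frac\xi q\Big)^h,\quad P=\frac{qh}{\kappa\omega^2},\quad p=\frac{\xi\omega}{3P},\quad \Delta=\frac{4q}{\kappa p},\quad m=1+\Big\lceil\frac{h^3\Delta}\omega\Big\rceil .
\]
We work with sets of size $r=\lfloor pK\rfloor$. Note that $r\le\omega K/2$, and that $r\to\infty$ with $k$.

Let $T$ be a sensor, $j\in T$ and $S\subseteq\Omega$. We say that $E\subseteq S$ is \emph{hidden from $j$ at $(T,v,S)$} if there are inputs $x,y$ supported in $\Omega$ such that:
\begin{itemize}
\item in $x$, sensor $T$ reads $v\mathbf 1_S$, and every other sensor $T'$ with a nonzero reading satisfies $T'\cap T=\{j\}$ and reads $0$ on $E$;
\item $V_j(y)=V_j(x)$, and $Z_t(y)<v$ for all $t\in E$.
\end{itemize}
Subsets of a hidden set are hidden.

It suffices to find $(T,v,S)$ and a set $N$ of size at least $\gamma_hr$ that is hidden from every $j\in T$. Indeed, an auxiliary sensor used for one gateway of $T$ is not heard by the others. We can therefore superimpose the $h$ witnessing inputs into one input $x$ without changing any $V_j$, $j\in T$, and $Z_t(x)=v$ on $N$. For $j\in T$ the definition supplies $y_j$. For $j\notin T$, we obtain $y_j$ from $x$ by setting the readings of $T$ to zero. This proves the lemma with $\gamma=\gamma_hp\sigma/2$.

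Suppose then that no such $(T,v,S)$ and $N$ exist. We show in three steps that some gateway must report more than its message can hold.

\smallskip
\emph{Step 1: Each sensor exposes many sets of rounds.}
Write $T=\{j_1<\dots<j_h\}$. For $H,R\subseteq\Omega$, call $H$ \emph{$(T,v,i)$-exposed over $R$} if for every $W\subseteq H$ there is $S$ with $W\subseteq S\subseteq W\cup R$ such that no subset of $W$ of size at least $\gamma_ir$ is hidden from $j_i$ at $(T,v,S)$. This property is preserved when $H$ shrinks or $R$ grows.

Fix $T$, $v$ and $A\subseteq\Omega$ with $|A|\ge\omega K$. We claim that all but a fraction $4h2^{-\kappa r}$ of the $r$-subsets $R\subseteq A$ have an index $i\in[h]$ with the following property.
\begin{quote}
$(*)$ For every $B\subseteq\Omega$ with $|B\cap A|\le\kappa_i|A|$, some $H\subseteq A\setminus B$ with $|H|\ge\kappa_ir/2$ is $(T,v,i)$-exposed over $R$.
\end{quote}

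For an $\lfloor r/2\rfloor$-subset $S\subseteq A$, let its \emph{type} be the least $i\ge1$ such that no subset of $S$ of size at least $\gamma_ir$ is hidden from each of $j_1,\dots,j_i$ at $(T,v,S)$. The type exists by our supposition. Choose $N(S)\subseteq S$ of size at least $\gamma_{i-1}r$ that is hidden from each of $j_1,\dots,j_{i-1}$, taking $N(S)=S$ if $i=1$. Then no subset of $N(S)$ of size at least $\gamma_ir$ is hidden from $j_i$.

For each $r$-subset $Q\subseteq A$, choose a type $i$ shared by at least a fraction $1/h$ of its $\lfloor r/2\rfloor$-subsets. By Lemma \ref{lem:shatter} on the ground set $Q$, these subsets shatter a set $X(Q)\subseteq Q$ of size at least $\beta_ir$. Let $\mathcal F_i$ be the family of sets $Q$ for which $i$ was chosen, marked by $X(Q)$. Apply Lemma \ref{lem:free} to each $\mathcal F_i$, with $\beta=\beta_i$ and $\theta=1/2$. It shows that all but a fraction $4h2^{-\kappa r}$ of the sets $R$ are not bad in their own family.

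Let $R\in\mathcal F_i$ be such a set, and let $B$ be as in $(*)$. Some $H'$ that is free over $R$ has $|H'\setminus B|\ge\kappa_ir/2$. Thus $H'\subseteq X(Q)$ and $Q\subseteq R\cup H'$ for some $Q\in\mathcal F_i$. For each $W\subseteq H'$ there is $S\subseteq Q$ of type $i$ with $S\cap X(Q)=W\subseteq N(S)$, and then $W\subseteq S\subseteq W\cup R$. So $H'$ is $(T,v,i)$-exposed over $R$, and $H=H'\setminus B$ proves $(*)$.

\smallskip
\emph{Step 2: At one gateway the exposed sets cover almost all rounds.}
We maintain a set $D\subseteq\Omega$ and, for each gateway $j$, a list of entries $(T,v,i,H)$. All are empty at first. They will satisfy three conditions.
\begin{enumerate}
\item In each entry of list $j$, the $i$th element of $T$ is $j$, the set $H$ is $(T,v,i)$-exposed over $D$, and $|H|\ge\kappa_ir/2$.
\item The sensors of any two entries of list $j$ intersect exactly in $\{j\}$.
\item The sets $H$ of the entries of list $j$ with the same value $v$ are disjoint. We write $B_{j,v}$ for their union.
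\end{enumerate}
By the first and third conditions, a list has at most $2qK/(\kappa r)\le\Delta$ entries. Call a sensor $T$ \emph{available} if, for every $j\in T$, it meets each sensor on list $j$ only in $j$. An unavailable sensor contains two gateways $j\ne j'$ such that $j'$ belongs to a sensor on list $j$. The fraction of unavailable sensors is therefore always at most $h^2\cdot h\Delta/(m-1)\le\omega$.

We stop when some gateway $j$ satisfies
\begin{equation}
\label{eq:stop}
\Big|\bigcap_vB_{j,v}\Big|\ge(1-\xi)K .
\end{equation}
Until then we repeat the following \emph{phase}.

Since \eqref{eq:stop} fails for every $j$, there is a value $v$ for which the average of $|\Omega\setminus B_{j,v}|$ over $j$ is at least $\xi K/q$. For each sensor put $A_T=\Omega\setminus\bigcup_{j\in T}B_{j,v}$, evaluated at the start of the phase. If the $h$ elements of $T$ were drawn independently, convexity would give $\mathbb E|A_T|\ge(\xi/q)^hK=4\omega K$. Drawing them without replacement loses at most $h^2K/m\le\omega K$. Hence at least a fraction $2\omega$ of the sensors have $|A_T|\ge\omega K$. We call these sensors \emph{large}.

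Order $\Omega$ uniformly at random, and for each large $T$ let $R_T$ consist of the first $r$ elements of $A_T$. This is a uniform $r$-subset of $A_T$. By Step 1, with probability $1-o(1)$ as $k\to\infty$, it satisfies $(*)$ for $A=A_T$ and some index $i(T)$. The first $\lfloor3r/\omega\rfloor$ elements of $\Omega$ contain at least $2r$ elements of $A_T$ on average, so by Chebyshev's inequality they contain $R_T$ with probability $1-o(1)$. The number of sensors does not depend on $k$, so one order has both properties for all large $T$. We add its first $\lfloor 3r/\omega\rfloor$ elements to $D$.

Now suppose that a sensor $T$ is large and available, and that $|B_{j,v}\cap A_T|\le\kappa_i|A_T|$, where $i=i(T)$ and $j$ is the $i$th element of $T$. We apply $(*)$ with $B=B_{j,v}$, and append the resulting entry $(T,v,i,H)$ to list $j$. This preserves the three conditions. The phase ends when no such sensor remains.

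At that point at least a fraction $\omega$ of the sensors are both large and available. Each of them contains a gateway $j$ whose set $B_{j,v}$ has grown by at least $\kappa\omega K$ during the phase, because $B_{j,v}\cap A_T$ was empty at its start. A gateway belongs to a fraction $h/m$ of the sensors, so there are at least $\omega m/h$ such gateways. Thus each phase increases the total size of all the sets $B_{j,v}$ by at least $\kappa\omega^2mK/h$. This total never exceeds $qmK$. We therefore reach \eqref{eq:stop} after at most $P$ phases, and then $|D|\le3Pr/\omega\le\xi K$.

\smallskip
\emph{Step 3: That gateway has too few messages.}
Let $j$ satisfy \eqref{eq:stop} and put $U=(\bigcap_vB_{j,v})\setminus D$, so that $|U|\ge(1-2\xi)K$. For $z\in\{0,\dots,q-1\}^U$ we define an input $x(z)$. For each entry $e=(T,v,i,H)$ of list $j$, put
\[
W_e(z)=\{t\in H\cap U:z_t=v\}.
\]
Let $S_e(z)$ be the set that exposure over $D$ provides for $W_e(z)$, and let sensor $T$ read $v\mathbf 1_{S_e(z)}$. All other sensors read zero. In a round $t\in U$, every sensor reads zero if $z_t=0$. Otherwise exactly one sensor has a nonzero reading, and that reading is $z_t$.

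At least $q^{|U|-(1-3\xi)K}\ge q^{\xi K}$ vectors $z$ give the same message $V_j(x(z))$. By the choice of $\mu$, two of them, $z$ and $z'$, differ in more than $2\mu K$ rounds. After exchanging them if necessary, the set $E=\{t\in U:z_t>z'_t\}$ has more than $\mu K$ elements.

For each entry $e=(T,v,i,H)$ of list $j$, the inputs $x(z)$ and $x(z')$ show that $E\cap W_e(z)$ is hidden from $j$ at $(T,v,S_e(z))$. Here we use the second condition on the lists. By the choice of $S_e(z)$,
\[
|E\cap W_e(z)|<\gamma_ir=\frac\mu q\cdot\frac{\kappa_ir}2\le\frac\mu q|H| .
\]
The sets $W_e(z)$ cover $E$, and the sizes $|H|$ on one list add up to at most $(q-1)K$. Hence $|E|<\mu K$, a contradiction.
\end{proof}

\section{Hiding Rounds from the Collectors}
\label{sec:coll}

\subsection{Preliminaries and an example}

We now make the collectors' messages constant, one colour at a time. The following definition records our progress. Fix a short encoder of a level-$j$ block. A set $X\subseteq\Omega$ is a \emph{$v$-cube in $\Omega$} if there are inputs $x_W$, one for each $W\subseteq X$, such that:
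\begin{itemize}
\item[(a)] $x_W$ is supported in $\Omega$, and $\{t\in X:Z_t(x_W)\ge v\}=W$;
\item[(b)] $C(x_W)$ does not depend on $W$;
\item[(c)] for every $W$ and every colour $c>j$, there is an input $y$ supported in $\Omega$ with $V_c(y)=V_c(x_W)$ and $Z_t(y)<v$ for all $t\in X$.
\end{itemize}
We call the input $y$ in (c) a \emph{$c$-substitute} for $x_W$. A $v$-cube remains one when $X$ shrinks or $\Omega$ grows.

We say that the level-$j$ block is \emph{$\sigma$-confusable} if there is $\gamma\in(0,1)$ with the following property. For all large $k$, every short encoder and every $\Omega\subseteq[k]$ with $|\Omega|\ge\sigma k$, there is a $v$-cube in $\Omega$ of size at least $\gamma k$, for some $v$.

\begin{lemma}
\label{lem:base}
For every $\sigma\in(\sigma_0,1)$ there is $m$ such that the cell is $\sigma$-confusable.
\end{lemma}

\begin{proof}
Fix $\sigma'\in(\sigma_0,\sigma)$, and take $m$ and $\gamma$ from Lemma \ref{lem:cell} for $\sigma'$. Let $|\Omega|\ge\sigma k$, $r=\lceil\sigma'k\rceil$ and $\theta=(1-\sigma'/\sigma)/2$. For large $k$ we have $r\le(1-\theta)|\Omega|$.

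Apply Lemma \ref{lem:cell} to every $r$-subset $S\subseteq\Omega$. It gives a value $v(S)$, a set $N(S)\subseteq S$ of size at least $\gamma k\ge\gamma|\Omega|$, and inputs $x^S,y_1^S,\dots,y_m^S$ supported in $S$. Some value $v$ occurs for a fraction at least $1/q$ of the sets $S$. By Lemma \ref{lem:shatter}, these sets shatter a set $X$ of size at least $\beta(\gamma,\theta)\sigma k$.

For $W\subseteq X$, choose one of them with $S\cap X=W\subseteq N(S)$, and put $x_W=x^S$. Its maximum is $v$ on $W$ and zero on $X\setminus W$. The maximum of $y_c^S$ is below $v$ on $W$ and zero on $X\setminus W$. This gives (a) and (c). Condition (b) holds because a cell has no collectors.
\end{proof}

\textit{Example 2 (One round):} The inductive step is simplest for a single binary round. Suppose that each child of a level-$j$ block has an ``off'' input with maximum $0$ and an ``on'' input with maximum $1$, which the child's own collectors do not distinguish. Suppose also that the ``on'' input has a $j$-substitute. Switch on the last $l$ children, for $l=0,1,2,\dots$. If the new collector sends $n$ bits and there are at least $2^n$ children, two choices $l<l'$ give the same message. In both inputs, replace the inputs of the last $l$ children by their substitutes. The new collector sees no change. The two resulting inputs give the same messages at all collectors, but their maxima are $0$ and $1$.

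\medskip
This use of the pigeonhole principle along a chain is modelled on Shelah's proof of the Hales--Jewett theorem \cite{Shelah}. It is not enough for us, because $2^n$ grows with the block length. We will instead run a separate chain in each round, and remove the children one by one. A similar peeling appears in lower bounds for linear sketches \cite{KNPWWY}.

\subsection{The general step}

\begin{lemma}
\label{lem:step}
Let $1\le j\le m$ and $0<\sigma<\sigma'<1$. If the level-$(j-1)$ block is $\sigma$-confusable, then $M_j$ can be chosen so that the level-$j$ block is $\sigma'$-confusable.
\end{lemma}

\begin{proof}
Let $\gamma$ be the constant for the level-$(j-1)$ block. Put
\[
\theta=(1-\sigma/\sigma')/2,\qquad\kappa=(\gamma\theta/16)^2,\qquad\eta=\kappa\sigma/2 .
\]
Choose an integer $L$ with $(L+1)^\eta\ge2q$, and let $M_j=(q-1)L$. Fix a short encoder and a set $\Omega$ with $|\Omega|\ge\sigma'k$. Let $r=\lceil\sigma k\rceil$, so that $r\le(1-\theta)|\Omega|$ for large $k$.

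\smallskip
\emph{Step 1: The children share their uncontrolled rounds.}
For each child, mark every $r$-subset $S\subseteq\Omega$ by a cube in $S$ of size at least $\gamma k\ge\gamma r$. For large $k$ we have $4M_j2^{-\kappa r}<1$, so by Lemma \ref{lem:free} some $r$-subset $R$ is bad for none of the children. Taking $B=\emptyset$ in that lemma, we obtain for each child $i$ a set $H_i\subseteq\Omega\setminus R$ that is free over $R$ and has size at least $\kappa r/2\ge\eta k$. It is a subset of a cube in some $S\subseteq R\cup H_i$, and hence is itself a cube in $R\cup H_i$.

At least $L$ of these cubes have the same value $v$. Number $L$ such children $1,\dots,L$, and give the other children the zero input from now on. Let $x^i_W$, for $W\subseteq H_i$, be the inputs belonging to the cube $H_i$. They and their substitutes vanish outside $R\cup H_i$. Therefore:
\begin{quote}
$(\dagger)$ Among the rounds outside $R$, the maximum of $x^i_W$ is at least $v$ exactly on $W$, and the maximum of each of its substitutes is always below $v$.
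\end{quote}

\emph{Step 2: The new collector confuses many chains.}
Let $\mathcal W$ be the set of tuples $(W_1,\dots,W_L)$ with $W_i\subseteq H_i$ and
\begin{equation}
\label{eq:chain}
W_i\cap H_l\subseteq W_l\qquad\text{whenever }i<l .
\end{equation}
Let $d_t$ be the number of sets $H_i$ that contain round $t$. Condition \eqref{eq:chain} says that $t$ is switched on in a final segment of these $d_t$ children, which allows $d_t+1$ choices. By concavity, $\log(1+d)\ge(d/L)\log(1+L)$ for $0\le d\le L$. Since $\sum_td_t\ge L\eta k$,
\[
|\mathcal W|=\prod_t(d_t+1)\ge(L+1)^{\eta k}\ge(2q)^k .
\]
Each tuple defines an input to the block, in which child $i$ receives $x^i_{W_i}$. The new collector has at most $q^k$ messages. So it sends one and the same message $\alpha$ on a set $\mathcal W'\subseteq\mathcal W$ of at least $2^k$ tuples.

Reveal the entries of a tuple in $\mathcal W'$ in the order $W_L,W_{L-1},\dots,W_1$. At some point there must be at least $2^{k/L}$ ways to continue. That is, there are an index $l$ and sets $W^*_{l+1},\dots,W^*_L$ such that $W_l$ takes at least $2^{k/L}$ values among the tuples of $\mathcal W'$ that end with these sets. Let $\mathcal W''$ be the set of those tuples.

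The Sauer--Shelah lemma \cite{Sauer} states that a family of more than $\sum_{i<d}\binom ki$ subsets of $[k]$ has all possible intersections with some $d$-subset. Fix $\gamma'\in(0,1/2)$ with $\phi(\gamma')<1/L$. Then there is $X\subseteq H_l$ with $|X|\ge\gamma'k$ such that every $W\subseteq X$ equals $W_l\cap X$ for some tuple in $\mathcal W''$.

\smallskip
\emph{Step 3: $X$ is a $v$-cube in $\Omega$.}
For each $i>l$, fix a $j$-substitute $y^i$ for $x^i_{W^*_i}$. Given $W\subseteq X$, choose a tuple in $\mathcal W''$ with $W_l\cap X=W$, and define
\[
x_W=\big(x^1_{W_1},\dots,x^l_{W_l},\,y^{l+1},\dots,y^L\big).
\]
This input is supported in $\Omega$. Since $X$ is disjoint from $R$, statement $(\dagger)$ shows that a round $t\in X$ has $Z_t(x_W)\ge v$ exactly when $t\in W_1\cup\dots\cup W_l$. As $t\in H_l$, by \eqref{eq:chain} this holds exactly when $t\in W_l$. This proves (a).

The substitutes do not change the messages of the gateways of colour $j$, so the new collector sends $\alpha$ for every $W$. The collectors inside children $1,\dots,l$ send constant messages, by (b) for those children. The inputs to all the other children do not depend on $W$. This proves (b).

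Finally, let $c>j$. In $x_W$, replace the inputs of children $1,\dots,l$ by $c$-substitutes. This does not change $V_c$. The result is supported in $\Omega$, and by $(\dagger)$ its maximum is below $v$ on $X$. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\tau_0=(1+\sigma_0)/2$. By Lemma \ref{lem:base}, choose $m$ so that the cell is $\tau_0$-confusable. Then choose $\tau_0<\tau_1<\dots<\tau_m<1$. By Lemma \ref{lem:step}, choose $M_1,\dots,M_m$ in turn so that the level-$j$ block is $\tau_j$-confusable. The resulting network $G$ depends only on $q$, $h$ and $\epsilon$.

Suppose that $\lambda^*(G,\MAX_q)>(1+\epsilon)/\log q$. Then there is a $(k,n)$ code with $n\le\sigma_0k\log q$, and by repeating it we can make $k$ as large as we like. This code gives a short encoder of the level-$m$ block, so there is a nonempty $v$-cube $X$ in $[k]$. The aggregator hears only the collectors. By (b), it receives the same messages on the inputs $x_\emptyset$ and $x_X$. By (a), these inputs have different maxima in every round of $X$. The code therefore errs on one of them.
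\end{proof}

The proof never uses the capacities of the links that leave the sensors, so the theorem holds even when they are unlimited. The links into the aggregator may likewise have any capacity $b\ge1$ that is fixed in advance: in Lemma \ref{lem:step}, choose $L$ with $(L+1)^\eta\ge2q^b$.

\section{Discussion and Conclusions}

Without relays, the maximum refresh rate of an FMux function depends on the function only through its packet size. With relays, it depends on whether a reading can be cancelled once it has been combined with others. Sums in a group attain the min-mincut. For every other FMux function, no amount of connectivity guarantees a rate above a constant, and for MAX the guarantee is exactly the rate of one tree. On the networks of Theorem \ref{thm:main} with $q=2$, parity runs at rate $h$, while a one-bit alarm runs at rate at most $1+\epsilon$.

Two questions remain. First, our networks are enormous, since each of the $m$ uses of Lemma \ref{lem:step} adds an exponential to their size. Theorem \ref{thm:main} shows that the largest gap to the min-mincut for the binary MAX tends to infinity with the number $s$ of sensors, and \eqref{eq:count} shows that it is at most $\log(s+1)$. We do not know its true order. Second, we choose the confusable inputs after the code is fixed, and we use the absence of feedback. Our results do not cover randomized codes with a small probability of error, or networks in which the aggregator can talk back to the sensors.

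\section*{Appendix A\\The Combinatorial Lemmas: Detailed Proofs}

\begin{proof}[Proof of Lemma \ref{lem:shatter}]
Choose $\beta\in(0,1/2)$ so small that $\phi(\beta)\le1/2$ and $\phi(\phi(\beta))<\gamma\log\frac1{1-\theta}$. For a subfamily $\mathcal G\subseteq\mathcal F$, let $\mathrm{sh}(\mathcal G)$ be the number of sets that it shatters. This is at least $1$ when $\mathcal G$ is nonempty. Suppose that $\mathcal F$ shatters no set of size at least $\beta K$, so that $\mathrm{sh}(\mathcal F)\le2^{\phi(\beta)K}$.

For an element $t$, put $\mathcal G_{t,0}=\{S\in\mathcal G:t\notin S\}$ and $\mathcal G_{t,1}=\{S\in\mathcal G:t\in N(S)\}$. A set shattered by either family avoids $t$ and is shattered by $\mathcal G$. If $X$ is shattered by both, then $\mathcal G$ also shatters $X\cup\{t\}$. Hence
\begin{equation}
\label{eq:halve}
\mathrm{sh}(\mathcal G)\ge\mathrm{sh}(\mathcal G_{t,0})+\mathrm{sh}(\mathcal G_{t,1}).
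\end{equation}

Given $S\in\mathcal F$, we assign a bit to each element of the ground set, in a fixed order, starting with $\mathcal G=\mathcal F$. At element $t$, let $b\in\{0,1\}$ maximize $\mathrm{sh}(\mathcal G_{t,b})$, with $b=0$ in case of a tie. If $S\in\mathcal G_{t,1-b}$, we call $t$ a \emph{mistake}, assign it the bit $1-b$, and replace $\mathcal G$ by $\mathcal G_{t,1-b}$. Otherwise we assign it the bit $b$ and keep $\mathcal G$. Let $g(S)$ be the set of elements assigned the bit $1$. Then $N(S)\subseteq g(S)\subseteq S$.

The family $\mathcal G$ always contains $S$, and by \eqref{eq:halve} each mistake at least halves $\mathrm{sh}(\mathcal G)$. So there are at most $\phi(\beta)K$ mistakes. The set of mistakes determines the whole run, and hence $g(S)$ takes at most $2^{\phi(\phi(\beta))K}$ values. Each value has at least $\gamma K$ elements, so it is contained in at most a fraction $(r/K)^{\gamma K}\le(1-\theta)^{\gamma K}$ of all $r$-subsets. Therefore
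\[
\rho\le2^{\phi(\phi(\beta))K}(1-\theta)^{\gamma K},
\]
which is false for large $K$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:free}]
Let $w=\lfloor\kappa r/2\rfloor$. If $w=0$ the bound is trivial, so assume that $w\ge1$. Let $b$ be the number of bad sets. We count the pairs $(R,H)$ in which $R$ is bad and $H$ is a $2w$-subset of $N(R)$. Since $2w\le\beta r\le|N(R)|$, there are at least $b\,(\beta r/(2w))^{2w}$ such pairs.

Group the pairs according to $Q=R\setminus H$. The number of groups is at most
\[
\binom K{r-2w}\le\binom Kr\Big(\frac r{\theta K}\Big)^{2w}.
\]
In a given group, fix one pair $(R_0,H_0)$ and a set $B$ that shows that $R_0$ is bad. For any pair $(R,H)$ in this group, the set $H\setminus H_0$ is free over $R_0$, as witnessed by $S=R$. Hence at most $w$ elements of $H$ lie outside $B\cup H_0$, a set of size at most $2\kappa K$. So $H$ is the union of a $w$-subset of $B\cup H_0$ and a $w$-subset of $A$. As $H$ and $Q$ determine $R$, the number of pairs in the group is at most
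\[
\Big(\frac{2e\kappa K}w\Big)^w\Big(\frac{eK}w\Big)^w=\Big(\frac{e\sqrt{2\kappa}\,K}w\Big)^{2w}.
\]
Comparing the two counts gives
\[
\frac b{\binom Kr}\le\Big(\frac{2e\sqrt{2\kappa}}{\beta\theta}\Big)^{2w}=\Big(\frac{e\sqrt2}8\Big)^{2w}\le2^{-2w}\le4\cdot2^{-\kappa r}.\qedhere
\]
\end{proof}

\end{document}
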